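\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\rbb}{\mathbb{R}}
\newcommand{\ebb}{\mathbb{E}}
\newcommand{\ecal}{\mathcal{E}}
\newcommand{\ccal}{\mathcal{C}}
\newcommand{\tcal}{\mathcal{T}}
\newcommand{\xcal}{\mathcal{X}}
\newcommand{\ycal}{\mathcal{Y}}
\newcommand{\inn}[1]{\langle#1\rangle}
\newcommand{\dist}{\operatorname{dist}}
\numberwithin{equation}{section}

\title{Divergence of Unregularized Online Learning Algorithms\\ with Non-Quadratic Smooth Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the last iterate of unregularized online gradient descent in a reproducing kernel Hilbert space converges in expectation. For the regularized algorithm with a smooth loss, it is enough that the step sizes tend to zero and have an infinite sum. We prove that, without regularization and apart from a trivial case, this condition suffices for a smooth convex loss if and only if the loss is quadratic. For every other smooth loss, including the logistic, Huber and squared hinge losses, we construct a fixed problem with independent and identically distributed examples, a bounded kernel and a minimizer, on which the excess generalization error is unbounded, in expectation and almost surely. The step sizes in this example are asymptotically equal to a nonincreasing sequence. We also locate the exact boundary of the phenomenon: a nonincreasing bound $\eta_t\le\bar\eta_t$ on nonsummable step sizes guarantees convergence for all losses with H\"older continuous derivatives if and only if $\bar\eta_t\log t\to0$. The proofs use small changes of the step size to turn gradient noise into a force that steers the slow coordinates of the iterate.
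\end{abstract}

\section{Introduction}
Online gradient descent processes one example at a time, which makes it a standard way to train kernel methods on large data sets. Its unregularized version has no parameter other than the step sizes. The first theoretical question about it is therefore which step sizes make it converge.

Let $z_t=(x_t,y_t)$, $t\ge1$, be drawn independently from a probability measure $\rho$ on $\xcal\times\ycal$, where $\xcal$ is a subset of a Euclidean space and $\ycal\subset\rbb$. Let $K$ be a Mercer kernel on $\xcal$ with reproducing kernel Hilbert space (RKHS) $H_K$, and write $K_x=K(x,\cdot)$. Given a loss $\phi:\ycal\times\rbb\to\rbb_+$ and deterministic step sizes $\eta_t>0$, the algorithm starts from $f_1=0$ and sets
\begin{equation}\label{ogd}
f_{t+1}=f_t-\eta_t\phi'(y_t,f_t(x_t))K_{x_t},
\end{equation}
where $\phi'$ is the derivative in the second variable. For several related algorithms, convergence in expectation on noisy problems is characterized by
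\begin{equation}\label{classical}
\lim_{t\to\infty}\eta_t=0\quad\text{and}\quad\sum_{t=1}^\infty\eta_t=\infty .
\end{equation}
This holds for the randomized Kaczmarz algorithm \cite{LinZhou15} and for smooth regularized problems \cite{LeiZhou}. For \eqref{ogd} with an $\alpha$-H\"older derivative $\phi'$, Lei, Shi and Guo \cite{LSG} proved convergence under the stronger condition
\begin{equation}\label{lsg}
\lim_{t\to\infty}\eta_t^\alpha\sum_{k=1}^t\eta_k^2=0\quad\text{and}\quad\sum_{t=1}^\infty\eta_t=\infty .
\end{equation}
They also showed, for smooth losses and small steps, that the sum must diverge.

This leaves two questions. Is \eqref{classical} already sufficient for \eqref{ogd}? If not, how fast must the step sizes decay? There is good reason to expect a positive answer to the first question. Under \eqref{classical} the expected excess errors tend to zero in weighted average and along a subsequence \cite[Section 4.1]{LSG}. Moreover, for a smooth loss and a small step every update is a nonexpansive map, so the overshooting behind the lower bounds for subgradient methods does not occur.

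In this paper we answer both questions. Among nontrivial smooth losses, \eqref{classical} is sufficient for the quadratic ones and for no others. Thus the least squares theory \cite{YingPontil} does not extend in full to general losses, even to strongly convex losses arbitrarily close to a quadratic. For the class of losses considered in \cite{LSG}, the exact decay requirement is $\eta_t=o(1/\log t)$.

Section \ref{sec:main} states the results, and Section \ref{sec:disc} compares them with earlier work. The constructions are carried out in Section \ref{sec:proofs}. The remaining proofs are in the appendix.

\section{Main Results}\label{sec:main}
We measure a function $f$ by its generalization error $\ecal(f)=\int\phi(y,f(x))\,d\rho$, and we work under the hypotheses of \cite{LSG}.

\begin{assumption}\label{ass}
The loss $\phi\ge0$ is measurable, it is convex and differentiable in its second variable, and $\sup_y\phi(y,0)<\infty$. For some $\alpha\in(0,1]$ and $L>0$,
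\[
|\phi'(y,a)-\phi'(y,b)|\le L|a-b|^\alpha\qquad\text{for all }y\in\ycal,\ a,b\in\rbb .
\]
\end{assumption}

The loss is \emph{smooth} if Assumption \ref{ass} holds with $\alpha=1$. It is \emph{quadratic} if each $\phi(y,\cdot)$ is a polynomial of degree at most two. A pair $(K,\rho)$ is \emph{admissible} if $\kappa^2=\sup_xK(x,x)<\infty$ and $\ecal$ has a minimizer $f_H$ in $H_K$. We write
\[
\hat A_t=\ecal(f_t)-\ecal(f_H),\qquad A_t=\ebb[\hat A_t].
\]

All our counterexamples use the same kernel. Let $\ccal=\prod_{i\ge0}[-2^{-i},2^{-i}]\subset\ell^2$. By the Hahn--Mazurkiewicz theorem there is a continuous map $\Phi$ from $[0,1]$ onto $\ccal$. We put
\[
K_*(x,x')=\inn{\Phi(x),\Phi(x')},\qquad x,x'\in[0,1].
\]
This is a Mercer kernel with $\kappa^2=4/3$.

\subsection{The losses for which vanishing step sizes suffice}
If $\phi'(y,0)=0$ for all $y$, then $f_1=0$ is optimal and the algorithm never moves. Our first theorem classifies all other smooth losses. Part (b) is proved in Section \ref{sec:nonquad}.

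\begin{theorem}\label{thm:loss}
Let $\phi$ be a smooth loss with $\phi'(y_0,0)\ne0$ for some $y_0\in\ycal$.
\begin{enumerate}[(a)]
\item If $\phi$ is quadratic, then \eqref{classical} implies $A_t\to0$ for every admissible pair.
\item If $\phi$ is not quadratic, then there are an admissible pair $(K_*,\rho)$ and step sizes satisfying \eqref{classical} such that
\[
\limsup_{t\to\infty}A_t=\infty\qquad\text{and}\qquad\limsup_{t\to\infty}\hat A_t=\infty\ \text{ almost surely}.
\]
Moreover, $\eta_t/\bar\eta_t\to1$ for some nonincreasing sequence $\{\bar\eta_t\}$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (b) covers the logistic, Huber and squared hinge losses. It also covers $\phi(y,a)=(y-a)^2+\varepsilon(1-\cos(y-a))$ with $\ycal=[-1,1]$, for every $\varepsilon\in(0,1)$. On the same problem and with the same step sizes, the weighted average $\sum_{t\le T}\eta_tf_t/\sum_{t\le T}\eta_t$ has expected excess error tending to zero \cite[Section 4.1]{LSG}. So averaging makes the difference between convergence and unbounded error.
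\end{remark}

The proof uses the nonlinearity of $\phi'$ twice. First, the fluctuations of the fast coordinates of the iterate exert a nonzero mean force on a slow coordinate $q$. This force depends on the step size, so the step sizes control $q$. Second, moving $q$ slightly changes the curvature of the error in the other slow coordinates. We show that switching between the gradient flows of two nearly equal quadratic forms can increase both forms by an arbitrarily large factor (Lemma \ref{lem:amp}).

\subsection{The exact threshold for the step sizes}
Our second theorem determines which upper bounds on the step sizes exclude this behavior. Let $\psi_*(a)=\int_0^a\min\{s_+,1\}\,ds$, and consider the one-sided Huber loss
\[
\phi_*(y,a)=\psi_*(a-y),\qquad y\in[-2,\infty).
\]
It is Lipschitz, and it satisfies Assumption \ref{ass} with $L=1$ for every $\alpha\in(0,1]$. Part (b) below is proved in Section \ref{sec:threshold}.

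\begin{theorem}\label{thm:step}
Let $\{\bar\eta_t\}$ be a positive nonincreasing sequence tending to zero, and let $\lambda=\limsup_{t\to\infty}\bar\eta_t\log t\in[0,\infty]$.
\begin{enumerate}[(a)]
\item If $\lambda=0$, then $A_t\to0$ for every loss satisfying Assumption \ref{ass}, every admissible pair, and all step sizes with $\eta_t\le\bar\eta_t$ and $\sum_t\eta_t=\infty$.
\item If $\lambda>0$, then for the loss $\phi_*$ there are an admissible pair $(K_*,\rho)$ and step sizes with $\eta_t\le\bar\eta_t$ and $\sum_t\eta_t=\infty$ such that
\[
\limsup_{t\to\infty}A_t\ge c\lambda\qquad\text{and}\qquad\limsup_{t\to\infty}\hat A_t\ge c\lambda\ \text{ almost surely},
\]
where $c>0$ is an absolute constant.
\end{enumerate}
\end{theorem}

\begin{remark}
For $\eta_t=\eta_1t^{-\theta}$, condition \eqref{lsg} requires $\theta>1/(2+\alpha)$. The true threshold is logarithmic and does not depend on $\alpha$. The boundary case fails: the bound $\eta_t\le\varepsilon/\log(t+1)$ does not guarantee convergence for any $\varepsilon>0$.
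\end{remark}

\begin{remark}
The step sizes in both counterexamples oscillate, although in Theorem \ref{thm:loss} the relative size of the oscillations tends to zero. We do not decide whether an exactly nonincreasing sequence satisfying \eqref{classical} can fail for a smooth loss. Theorem \ref{thm:loss} shows that a positive result for such sequences would not survive multiplying the steps by $1+o(1)$.
\end{remark}

\section{Discussions}\label{sec:disc}
We review earlier work on step size conditions, on lower bounds, and on the tools that we use.

\subsection{Related work on step size conditions}
Ying and Zhou \cite{YingZhou} proved convergence of \eqref{ogd} when $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^{1+\alpha}<\infty$, and \cite{LSG} relaxed this to \eqref{lsg}. The characterizations by \eqref{classical} in \cite{LinZhou15,LeiZhou} rely on growth of the objective around its minimizer. The unregularized error in an infinite-dimensional RKHS need not have such growth.

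The suffix averaging argument of Shamir and Zhang \cite{ShamirZhang} and its successors \cite{LinZhou18,LiuZhou,Attia,Garrigos} give last-iterate bounds with a noise term of order $\eta\log T$. Our proof of Theorem \ref{thm:step}(a) adapts that argument. Theorem \ref{thm:loss}(a) uses the standard bias--variance analysis of least squares, as in \cite{BachMoulines}. We include these two parts to complete the characterizations. The contribution of the paper is part (b) of each theorem.

\subsection{Related work on lower bounds for the last iterate}
Harvey et al.\ \cite{Harvey} showed that the last iterate loses a logarithmic factor on nonsmooth objectives. Recent developments include lower bounds for all anytime schedules \cite{Kornowski} and a one-dimensional stochastic example \cite{Beretta}. For general stochastic oracles, there are exact bounds at a fixed horizon \cite{Condat} and nearly tight almost sure rates \cite{Ou}. In the other direction, Cesari and Colomboni \cite{Cesari} removed the logarithm in each fixed dimension for constant steps and convex Lipschitz sample losses.

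These results concern rates over large classes of objectives and oracles. In Theorem \ref{thm:loss} the scalar loss is smooth and prescribed, the only noise comes from sampling, and one distribution serves for all times. To our knowledge, no example of divergence in expectation under \eqref{classical} was known in this setting for any smooth loss.

\subsection{Related work on the tools}
Dieuleveut, Durmus and Bach \cite{DDB} studied constant-step stochastic gradient descent as a Markov chain. They showed that its stationary mean is unbiased for quadratic objectives and biased in general. Lemma \ref{lem:rect} is a form of this bias that needs no higher derivatives. The view of the step size as a temperature is familiar \cite{Jastrzebski}, and identity \eqref{virial} is a fluctuation--dissipation relation of the kind given in \cite{Yaida}. Proposition \ref{prop:track} is a quantitative instance of the averaging method \cite{KushnerYin}.

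Lemma \ref{lem:amp} rests on the classical fact that a bounded harmonic function can have an unbounded conjugate. It is close in spirit to Fackler's counterexample to maximal regularity for time-dependent symmetric forms \cite{Fackler}. The idea in Section \ref{sec:threshold} of gaining the same amount on each of logarithmically many time scales goes back to \cite{Harvey}.

\section{Proofs}\label{sec:proofs}
In this section the loss is smooth, and $c,C$ denote positive constants that may change from line to line. We use the standard inequalities
\begin{equation}\label{smooth}
\phi'(y,a)^2\le2L\phi(y,a),\qquad \Delta^2\le L\Delta(a-b)\quad\text{for }\Delta=\phi'(y,a)-\phi'(y,b).
\end{equation}
Suppose that $\eta\le1/(2L)$, and that vectors $x,v$ satisfy $\|x\|^2\le2$ and $\inn{v,x}=a-b+\epsilon$. Expanding the square and using \eqref{smooth} gives
\begin{equation}\label{stab}
\|v-\eta\Delta x\|^2\le\|v\|^2-\frac\eta L\Delta^2-2\eta\Delta\epsilon\le\|v\|^2+\eta L\epsilon^2 .
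\end{equation}

The map $u\mapsto\inn{u,\Phi(\cdot)}$ is an isometry from $\ell^2$ onto $H_{K_*}$. Every probability measure on $\ccal\times\ycal$ lifts to $[0,1]\times\ycal$ through the Borel section $x\mapsto\min\Phi^{-1}(x)$. It therefore suffices to construct linear prediction problems in $\ell^2$ with features in $\ccal$. We identify $\rbb^d$ with the first $d$ coordinates of $\ell^2$.

A \emph{design} on $\rbb^d$ is a finite measure $\nu$ on $\rbb^d\times\ycal$ with bounded features and finitely many labels. Its \emph{risk} is $u\mapsto\int\phi(y,\inn{u,x})\,d\nu$, and we specify a design by writing out its risk. Designs can be added, multiplied by positive numbers and composed with linear maps. To run the algorithm on a design of mass at most one, we assign the missing mass to the feature $0$ with a fixed label. This changes the risk by a constant.

\subsection{Steering the iterates by the step sizes}\label{sec:steer}
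We first describe the fast part of the construction. A \emph{driver} is a design on $\rbb^d\times\rbb$ of mass at most one with the following properties. Its features $(x,s)$ satisfy $x\in\ccal$ and $|s|\le1$. Its risk $F(u,q)$ has a global minimizer $(u^*,0)$. Finally, $F(\cdot,0)$ is coercive, that is, it tends to infinity with $\|u\|$.

For deterministic $q_t\in[0,1]$ we consider the chain
\begin{equation}\label{chain}
u_{t+1}=u_t-\eta_tg_tx_t,\qquad g_t=\phi'(y_t,\inn{u_t,x_t}+s_tq_t).
\end{equation}

\begin{lemma}\label{lem:conf}
Let $S\subset\rbb^d$ be nonempty, compact and convex, let $I\subset[0,1]$, and let $r>0$. Suppose that $F(u,q)-F(u',q)$ has a positive lower bound over $q\in I$, $u'\in S$ and $\dist(u,S)=r$. Then there is $C$ such that, for all sufficiently small $\bar\eta$, the function
\[
V(u)=\exp\big((\dist(u,S)-r)/\sqrt{\bar\eta}\big)
\]
satisfies $\ebb V(u_t)\le V(u_1)+C$ whenever all $\eta_t\le\bar\eta$ and all $q_t\in I$. If $\eta_t$ and $q_t$ are also constant, then the chain has a stationary law, and every stationary law $\pi$ satisfies $\int V\,d\pi\le C$.
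\end{lemma}
\begin{proof}
Consider one step $u\mapsto u_+$ of size $\eta$, and let $\varphi$ be the sampled loss as a function of $u$. Suppose first that $\delta=\dist(u,S)\ge r$, and let $u'$ be the projection of $u$ onto $S$. The random variable
\[
X=\varphi\big(u'+\tfrac r\delta(u-u')\big)-\varphi(u')
\]
is uniformly bounded and has mean at least $c$. By convexity, $\varphi(u)-\varphi(u')\ge\delta X/r$. Convexity and \eqref{smooth} also give
\[
\|u_+-u'\|^2\le\delta^2-2\eta(1-2L\eta)\big(\varphi(u)-\varphi(u')\big)+4L\eta^2\varphi(u').
\]
Hence $\dist(u_+,S)\le\delta-\eta X/r+C\eta^2$. With $\theta=\eta/\sqrt{\bar\eta}\le\sqrt{\bar\eta}$, this yields $\ebb V(u_+)\le(1-c\theta)V(u)$ for small $\bar\eta$.

If $\delta<r$, then $V(u)\le1$ and $\|u_+-u\|\le C\eta$. In both cases,
\[
\ebb V(u_+)\le(1-c\theta)V(u)+C\theta .
\]
Iterating gives $\ebb V(u_t)\le V(u_1)\prod_{i<t}(1-c\theta_i)+C/c$, which proves the first claim. The chain is Feller, so a stationary law exists by the Krylov--Bogolyubov theorem. For any stationary law, Jensen's inequality gives
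\[
\int\min\{V,n\}\,d\pi\le\int\min\{(1-c\theta)^tV+C/c,\,n\}\,d\pi .
\]
Let $t\to\infty$ and then $n\to\infty$.
\end{proof}

We use Lemma \ref{lem:conf} in two ways. By convexity, $F(u,q)\ge2F(u/2,0)-F(0,-q)$, so the lemma applies with $S=\{0\}$, $I=[0,1]$ and a large $r$. Fix a corresponding $\bar\eta=\eta_0\le\min\{1,1/(2L)\}$. For steps at most $\eta_0$, the chain \eqref{chain} then has uniformly bounded moments when $u_1$ ranges over a bounded set. The same is true of its stationary laws, any one of which we denote by $\pi_{\eta,q}$.

Second, we may take $I=\{q\}$, $S=\arg\min F(\cdot,q)$, $\bar\eta=\eta$ and a small $r$. For every neighborhood $U$ of this set $S$ we obtain
\begin{equation}\label{tail}
\int_{\rbb^d\setminus U}(1+\|u\|)\,d\pi_{\eta,q}=O(\eta^3)\qquad(\eta\to0).
\end{equation}

The mean force that the chain exerts on $q$ is
\[
P(\eta,q)=-\int\partial_qF(u,q)\,d\pi_{\eta,q}(u),\qquad0<\eta\le\eta_0,\quad0\le q\le1.
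\]

\begin{lemma}\label{lem:force}
The function $P$ is bounded, does not depend on the choice of stationary laws, and is continuous in $\eta$. It satisfies
\begin{equation}\label{Pprop}
0\le P(\eta,q)-P(\eta,q')\le2L(q'-q)\quad\text{for }q\le q',\qquad|P(\eta,0)|\le C\sqrt\eta .
\end{equation}
For the chain with constant parameters $(\eta,q)$ and any starting point,
\begin{equation}\label{cesaro}
\Big|\frac1m\sum_{t=1}^m\ebb[s_tg_t]+P(\eta,q)\Big|\le\frac{C(1+\|u_1\|)}{\sqrt{\eta m}} .
\end{equation}
\end{lemma}
\begin{proof}
Boundedness follows from the moment bounds. Run two chains $u_t,u_t'$ with parameters $(\eta,q)$ and $(\eta,q')$ on the same examples, and put $X=\frac1m\sum_{t\le m}\ebb[s_t(g_t-g_t')]$. Summing the first inequality of \eqref{stab} with $\epsilon=s_t(q'-q)$ gives
\[
X^2\le\frac1m\sum_{t=1}^m\ebb(g_t-g_t')^2\le\frac{L\,\ebb\|u_1-u_1'\|^2}{\eta m}-2LX(q'-q).
\]
If both chains are stationary, then $X=P(\eta,q')-P(\eta,q)$. Letting $m\to\infty$ proves the first part of \eqref{Pprop}, and the case $q=q'$ shows that $P$ is well defined. Taking $q=q'$ with only the second chain stationary gives \eqref{cesaro}.

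If $\eta^{(n)}\to\eta>0$, then the laws $\pi_{\eta^{(n)},q}$ have uniformly bounded second moments, and each of their weak limit points is stationary for $(\eta,q)$. This proves continuity. Finally, stationarity of $\ebb\|u_t-u^*\|^2$ and convexity give
\[
\int\big(F(u,0)-F(u^*,0)\big)\,d\pi_{\eta,0}\le C\eta .
\]
Since $\partial_qF$ is $L$-Lipschitz in $q$ and $(u^*,0)$ is a global minimizer, $|\partial_qF(u,0)|^2\le2L(F(u,0)-F(u^*,0))$. The bound on $P(\eta,0)$ follows.
\end{proof}

We now describe the slow part. An \emph{engine} consists of three objects:
\begin{itemize}
\item a design on $\rbb\times\rbb^n$ whose risk $G(q,a)$ is coercive and minimal at the origin;
\item a symmetric positive definite matrix $D$;
\item a Lipschitz path $w(\tau)=(q(\tau),a(\tau))$, $0\le\tau\le\tcal$, with $w(0)=0$ and $0\le q(\tau)\le1$, such that
\begin{equation}\label{engine}
\dot w=D\big(-\nabla G(w)+p(\tau)e\big),\qquad e=(1,0,\dots,0),
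\end{equation}
holds almost everywhere for a scalar function $p$.
\end{itemize}
We call $p$ the \emph{force} and $G(w(\tcal))-G(0)$ the \emph{output}. The \emph{size} of the engine is the maximum of $2$, $\tcal\|D\|$ and the supremum of the norms of its features. To \emph{scale} an engine by $\gamma>0$ is to multiply its design by $\gamma$ and divide $D$ by $\gamma$. This preserves the path, and it multiplies the mass, the force and the output by $\gamma$.

The next proposition shows that the algorithm can follow the path of an engine whenever a driver can supply the force.

\begin{proposition}\label{prop:track}
Consider a driver and an engine of total mass at most one. Let $0<\ell\le1$ and $0<\eta_-<\eta_+\le\eta_0$ satisfy
\begin{equation}\label{range}
\ell P(\eta_-,0)\le p(\tau)\le\ell P(\eta_+,\ell)\qquad\text{for almost all }\tau .
\end{equation}
Let $B$ be at least the size of the engine and at least $1/\eta_-$, and let $\Theta\ge2^{d+n}B^2$ be an integer. Then the design in the variables $(u,\zeta)\in\rbb^d\times\rbb^{1+n}$ with risk
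\begin{equation}\label{coupled}
F(u,\ell q)+G(q,a),\qquad\text{where }w=(q,a)=\Theta^{-1}(\tcal D)^{1/2}\zeta,
\end{equation}
has its features in $\ccal$. There are $N\le2B\Theta^2$ step sizes in $[\eta_-,\eta_+]$, with sum at least one, such that the algorithm on this design, started at any $(u_1,0)$ with $\|u_1\|\le R$, satisfies
\begin{equation}\label{trackerr}
\ebb\big|G(w_{N+1})-G(w(\tcal))\big|\le CB^{c_0}\Theta^{-1/2}.
\end{equation}
Here $c_0$ is an absolute positive integer, and $C$ depends only on the loss, the driver and $R$.
\end{proposition}
\begin{proof}
The $\zeta$-components of the features have norm at most $B^2/\Theta\le2^{-d-n}$, which gives the first claim. By a linear change of $w$ and of time, we may assume that $\tcal=1$, $D$ is the identity and $w=\zeta/\Theta$. After this change $q=\inn{w,e}$ for a new vector $e$, and both $e$ and the features of $G$ have norm at most $B^2$.

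We write $\lesssim$ for an inequality up to a factor $C$ times an absolute power of $B$. Since the origin minimizes $G$ and $P$ is bounded, \eqref{engine} gives $\|w(\tau)\|\lesssim1$ and $\|\dot w(\tau)\|\lesssim1$.

Put $w^i=w(i/\Theta)$ and $q^i=\inn{w^i,e}$. For $0\le i<\Theta$, let $p^i$ be the mean of $p$ on $[i/\Theta,(i+1)/\Theta]$. By \eqref{range} and Lemma \ref{lem:force}, some $\eta^i\in[\eta_-,\eta_+]$ satisfies $\ell P(\eta^i,\ell q^i)=p^i$. The $i$th block of our schedule consists of $m_i=\lceil\Theta/\eta^i\rceil$ steps of size $\eta^i$. Thus $\Theta\le m_i\eta^i\le\Theta+1$ and $N\le2B\Theta^2$.

Write the sampled feature as $(x_t,\xi_t/\Theta)$. We have $\xi_t=\ell s_te$ for an example from the driver, and $x_t=0$ for an example from the engine. Define a reference process by $\hat u_1=u_1$, $\hat w_1=0$ and, for $t$ in block $i$,
\[
\hat g_t=\phi'\big(y_t,\inn{\hat u_t,x_t}+\inn{w^i,\xi_t}\big),\qquad
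\hat u_{t+1}=\hat u_t-\eta_t\hat g_tx_t,\qquad
\hat w_{t+1}=\hat w_t-\Theta^{-2}\eta_t\hat g_t\xi_t .
\]
Then $\hat u_t$ is the chain \eqref{chain} with $q_t=\ell q^i$, so $\ebb\|\hat u_t\|^2\le C$. The increment of $\hat w_t$ over any part of a block therefore has $L^2$ norm $\lesssim\Theta^{-1}$.

By \eqref{cesaro}, the conditional mean of the increment over block $i$, given the earlier blocks, equals
\[
\Theta^{-1}\big(-\nabla G(w^i)+p^ie\big)
\]
up to an error of $L^2$ norm $\lesssim\Theta^{-3/2}$. By \eqref{engine}, this vector differs from $w^{i+1}-w^i$ by $\lesssim\Theta^{-2}$. The centered increments are martingale differences, so their partial sums have $L^2$ norm $\lesssim\Theta^{-1/2}$. Summing over the blocks gives
\begin{equation}\label{ref}
\ebb\|\hat w_t-w^i\|^2\lesssim\Theta^{-1}\quad\text{for $t$ in block $i$},\qquad\ebb\|\hat w_{N+1}-w(1)\|^2\lesssim\Theta^{-1}.
\end{equation}

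Now apply \eqref{stab} to $v_t=(u_t-\hat u_t,\ \zeta_t-\Theta\hat w_t)$, for which $v_1=0$ and $\epsilon=\inn{w^i-\hat w_t,\xi_t}$. Since $\sum_t\eta_t\le2\Theta^2$, the bound \eqref{ref} yields $\ebb\|v_{N+1}\|^2\lesssim\Theta$. Hence $\ebb\|w_{N+1}-w(1)\|^2\lesssim\Theta^{-1}$. This implies \eqref{trackerr}, because $|G(w)-G(w(1))|\lesssim\|w-w(1)\|+\|w-w(1)\|^2$.
\end{proof}

Both counterexamples are built in stages. We start with $T_0=0$ and a design of mass at most $1/2$, with features in $\ccal$, whose risk $F_0$ is coercive. Let $u^*$ be a minimizer of $F_0$, padded with zeros whenever coordinates are added.

At stage $k\ge1$ we are given a coercive risk $F_{k-1}$ that is minimal at $u^*$, together with steps $\eta_1,\dots,\eta_{T_{k-1}}$. Let $R_k$ be a deterministic bound on the norm of the iterate after these steps are run on $F_{k-1}$, and put $\mu_k=2^{-k-2}/(1+T_{k-1})$. We must choose:
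\begin{enumerate}[(i)]
\item a design $J_k(u,q)$ of mass at most $\mu_k$, minimal at $(u^*,0)$, such that $F=F_{k-1}+J_k$ is a driver;
\item an engine $G_k$ of mass at most $\mu_k$ and output $M_k>0$, and parameters to which Proposition \ref{prop:track} applies with $R=R_k$, such that the right side of \eqref{trackerr} is at most $2^{-k}M_k$.
\end{enumerate}
We then let $F_k$ be the risk \eqref{coupled}, which is again coercive and minimal at $u^*$. We append the $N$ steps of Proposition \ref{prop:track} to the schedule and set $T_k=T_{k-1}+N$.

\begin{lemma}\label{lem:glue}
If (i) and (ii) are achieved at every stage, then $\sum_t\eta_t=\infty$, and there is an admissible pair $(K_*,\rho)$ such that
\[
\Pr\{\hat A_{T_k+1}<M_k/2\}\le3\cdot2^{-k}\qquad\text{for all }k.
\]
In particular, $\limsup_tA_t$ and, almost surely, $\limsup_t\hat A_t$ are at least $\frac12\limsup_kM_k$.
\end{lemma}
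\begin{proof}
Each stage adds at least one to $\sum_t\eta_t$. The total mass of all stages is at most $\frac12+\sum_k2\mu_k\le1$. Let $\rho$ be their sum, completed by the feature $0$. All summands of the risk are minimal at $u^*$. Hence the pair is admissible, and the excess error is at least $G_k-G_k(0)$.

Except with probability $2^{-k-1}$, no example from a stage later than $k$ is drawn up to time $T_k$. On this event the run coincides, up to that time, with a run on $F_k$. In a run on $F_k$, except with probability $2^{-k-1}$, no example from stage $k$ is drawn up to time $T_{k-1}$. Stage $k$ then starts at a point $(u,0)$ with $\|u\|\le R_k$, and Markov's inequality and (ii) bound the remaining failure probability by $2\cdot2^{-k}$. The last assertion follows from $\hat A_t\ge0$ and the Borel--Cantelli lemma.
\end{proof}

\subsection{Proofs for non-quadratic losses}\label{sec:nonquad}
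Fix a label $y_1$ such that $\psi=\phi(y_1,\cdot)$ is not a polynomial of degree at most two. The distribution $\psi'''$ is nonzero, so some smooth compactly supported probability density $\chi$ has $\gamma_0=\int\chi''\psi'\ne0$. Let $\varsigma=-\operatorname{sign}\gamma_0$, and define
\begin{align*}
J(o,v,q)={}&\int\chi(z)\big[\psi(zo+v+\varsigma q)+\psi(zo-v+\varsigma q)+2\psi(zo-\varsigma q)\big]\,dz\\
&+\phi(y_0,v)+\phi(y_0,-v)+\beta_0\,\phi(y_0,z_0o).
\end{align*}
The derivatives in $v$ and $q$ vanish at $(1,0,0)$. The function $z\phi'(y_0,z)$ takes both signs near zero, so we can choose $\beta_0\ge0$ and $z_0$ to make the derivative in $o$ vanish there too. Thus $(1,0,0)$ minimizes $J$.

The function $\int\chi(z)\psi(zo+v)\,dz$ is smooth for $o>0$, and its Hessian at $(1,0)$ is $\int\chi(z)\psi''(z)(z,1)^\top(z,1)\,dz$. This matrix is positive definite, because $\gamma_0\ne0$ forces $\chi\psi''>0$ on a set of positive measure. So $(1,0)$ is the only minimizer of the convex function $J(\cdot,\cdot,0)$, which is therefore coercive.

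We take $o$ and $v$ to be small fixed positive multiples of the first two coordinates of $u$, so that the features lie in $\ccal$. We let $F_0$ be a positive multiple of $J(\cdot,\cdot,0)$ and $J_k$ a positive multiple of $J$, with the required masses. This achieves (i).

\begin{lemma}\label{lem:rect}
For the driver $F=F_{k-1}+J_k$, we have $P(\eta,0)>0$ for all sufficiently small $\eta$.
\end{lemma}
\begin{proof}
The two summands have a common minimizer, so every point of the compact set $S=\arg\min F(\cdot,0)$ has $(o,v)=(1,0)$. Put $\Psi(o,v)=\int\chi(z)\psi'(zo+v)\,dz$. This function is smooth near $(1,0)$, and $\partial_v^2\Psi(1,0)=\gamma_0$. On a small neighborhood $U$ of $S$ we therefore have
\[
-\partial_qJ(o,v,0)=-\varsigma\big[\Psi(o,v)+\Psi(o,-v)-2\Psi(o,0)\big]\ge|\gamma_0|v^2/2 .
\]
Outside $U$, the left side is $O(1+\|u\|)$.

Take a sufficiently small neighborhood $U'$ of $S$ whose closure lies in the interior of $U$. From a point of $U'$, the two examples corresponding to $\phi(y_0,\pm v)$ move $v$ in opposite directions, each by at least $c\eta$. For small $\eta$, one of them leads to a point of $U$ with $|v|\ge c\eta$. Also $\pi_{\eta,0}(U')\ge1/2$ by \eqref{tail}. Stationarity now gives $\int_Uv^2\,d\pi_{\eta,0}\ge c\eta^2$. Using \eqref{tail} again, we obtain $P(\eta,0)\ge c\eta^2-O(\eta^3)$.
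\end{proof}

This force may be extremely weak, so we need engines with bounded force and unbounded output. The following linear statement is the source of the growth.

\begin{lemma}\label{lem:amp}
For every $\varepsilon>0$ there are a finite-dimensional real space $X$, positive definite quadratic forms $Q\le Q'\le(1+\varepsilon)Q$ on $X$, subspaces $X_1\supset\dots\supset X_n$, and vectors $h_1,\dots,h_n\in X$ such that:
\begin{enumerate}[(a)]
\item $h_j-h_{j-1}\in X_j$ for $j\ge2$;
\item $h_j$ is orthogonal to $X_j$, with respect to $Q$ for odd $j$ and with respect to $Q'$ for even $j$;
\item $Q(h_1)\le\varepsilon$, $Q(h_n)=1$, and $Q(h_j)\le1+\varepsilon$ for all $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
For small $c>0$ let $r=\tanh(\pi/(2c))<1$. The function $\exp(c\arctan(rz))$ is holomorphic near the closed unit disc and has real Taylor coefficients. On the disc its modulus lies between $e^{-c\pi/4}$ and $e^{c\pi/4}$, and its value at $z=\mathrm i$ is $\mathrm i$. Take a Taylor polynomial of high degree, add a small real affine function to restore the value at $\mathrm i$, and multiply by a positive constant. We obtain a real polynomial $\omega$ with
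\[
1\le|\omega(z)|^2\le1+\varepsilon\quad\text{for }|z|\le1,\qquad\omega(\mathrm i)\in\mathrm i\rbb .
\]

Let $H^2$ be the Hardy space of power series with real square summable coefficients. Put $Q(h)=\|h\|^2$ and $Q'(h)=\|\omega h\|^2$. By Parseval's identity, $Q\le Q'\le(1+\varepsilon)Q$.

Consider the power series $Y=1/(1+z^2)$, whose odd coefficients vanish. The remainder of $\omega$ on division by $1+z^2$ is a multiple of $z$. Hence the coefficients of $\omega Y$ vanish in all even degrees $j\ge\deg\omega$. Let $[\,\cdot\,]_j$ denote truncation to degrees less than $j$. For $j\ge\deg\omega$ define
\[
h_j=[Y]_j\quad(j\text{ odd}),\qquad h_j=\omega^{-1}[\omega Y]_j\quad(j\text{ even}).
\]
These functions lie in $H^2$, since $\omega$ has no zero in the closed disc.

In both cases the first discarded coefficient is zero, so $h_j$ agrees with $Y$ through degree $j$. Therefore $h_j-h_{j-1}\in z^jH^2$. For odd $j$, the polynomial $h_j$ has degree less than $j$, so it is $Q$-orthogonal to $z^jH^2$. For even $j$, the polynomial $\omega h_j$ has degree less than $j$, so $h_j$ is $Q'$-orthogonal to $z^jH^2$.

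For odd $j$ we have $Q(h_j)=(j+1)/2$. For even $j$, orthogonality gives
\[
Q(h_j)\le Q'(h_j)\le Q'(h_{j+1})\le(1+\varepsilon)Q(h_{j+1}).
\]
Fix an odd $j_0\ge\deg\omega$ and a much larger odd $j_1$. Let $X$ be the span of $h_{j_0},\dots,h_{j_1}$, and let $X_j=X\cap z^jH^2$. Dividing the vectors by $Q(h_{j_1})^{1/2}$ and renumbering completes the proof.
\end{proof}

Properties (a) and (b) say that $h_j$ is obtained from $h_{j-1}$ by minimizing $Q$ or $Q'$ along $X_j$. Such successive minimizations can be carried out by gradient flows in one fixed metric. The next lemma, proved in the appendix, makes this precise.

\begin{lemma}\label{lem:nested}
Let $V_1\supset\dots\supset V_l$ be subspaces of a Euclidean space, and let $G^1,\dots,G^l$ be strictly convex coercive functions with Lipschitz gradients. Suppose that $a^j$ minimizes $G^j$ on $a^j+V_j$, and that $a^j-a^{j-1}\in V_j$ for $j\ge2$. Let $\mathcal K\subset a^1+V_1$ be compact and let $\epsilon>0$. Then there are a symmetric positive definite matrix $D'$ and times $\tau_1,\dots,\tau_l>0$ with the following property. If a path starts in $\mathcal K$ and follows $\dot a=-D'\nabla G^j(a)$ for time $\tau_j$, for $j=1,\dots,l$ in turn, then it stays within $\epsilon$ of $a^1+V_1$ and ends within $\epsilon$ of $a^l$.
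\end{lemma}

\begin{proposition}\label{prop:engine}
For every $\delta>0$ there are $p_0,m_0>0$ such that engines with the single label $y_1$, mass $m_0$ and force in $[p_0,(1+\delta)p_0]$ can have arbitrarily large output.
\end{proposition}
\begin{proof}
We use Gaussian features and truncate them at the end. For a standard normal variable $Z$, put
\[
\Xi(z,\sigma)=\ebb\psi(z+\sigma Z),\qquad\Omega(\sigma)=\Xi(0,\sigma),\qquad\Gamma(z,\sigma)=\ebb\psi''(z+\sigma Z).
\]
The function $\Omega$ is even, strictly convex and coercive. For $\sigma>0$, the function $\Gamma$ is positive and continuous, and Gaussian integration by parts gives $\partial_\sigma\Xi=\sigma\Gamma$.

The function $\Gamma(\cdot,1)$ is bounded and real analytic. It is not constant, because Gaussian convolution is injective on $L^\infty$. So there is $b$ with $\partial_z^2\Gamma(b,1)\ne0$. Define
\[
\bar\Gamma(q,\sigma)=\Gamma(b+q,\sigma)+\Gamma(b-q,\sigma),\qquad\Gamma_0(s)=\Gamma(0,\sqrt s).
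\]
By analyticity, $\bar\Gamma(\cdot,1)$ is not constant on any interval. Fix $q_-\in(0,1)$ with $\Omega'(1)<(1+\delta)\Omega'(q_-)$. By continuity there are $\Gamma_-,\theta>0$ such that
\begin{equation}\label{cover}
\{\bar\Gamma(q,\sigma):q\in[q_-,1]\}\supset[\Gamma_-,(1+\theta)^3\Gamma_-]\qquad\text{for all $\sigma$ close to }1.
\end{equation}

\emph{Step 1: the design.} Let $M>2$ be arbitrary. Choose $\Delta\in(0,1)$ such that $\Gamma_0(s)\le(1+\theta)\Gamma_0(s')$ whenever $s,s'\in[1,M+4]$ and $|s-s'|\le2\Delta$. Put
\[
m=\lceil M/\Delta\rceil,\qquad r_i=\frac{(1+\theta)\Gamma_-}{\Gamma_0(1+i\Delta)}\quad(1\le i\le m).
\]
Apply Lemma \ref{lem:amp} with $\varepsilon<\theta$ sufficiently small in terms of all these quantities. Let $W_0=(Q'-Q)/\theta$ and $R_0=Q-W_0$. Then
\[
0\le W_0\le(\varepsilon/\theta)Q,\qquad R_0+W_0=Q,\qquad R_0+(1+\theta)W_0=Q'.
\]
For $a=(a_0,a_1,\dots,a_m)\in\rbb\times X_1^m$, define the quadratic forms
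\[
R(a)=a_0^2+\Delta\sum_{i=1}^mR_0(a_0h_1+a_i),\qquad W(a)=a_0^2+\Delta\sum_{i=1}^mr_i^{-1}W_0(a_0h_1+a_i).
\]
Here $R$ is positive definite and $W$ is positive semidefinite. With weights $\beta_1,\beta_2>0$ to be chosen, set
\begin{align*}
G(q,a)&=\beta_2\Omega(q)+\beta_1\Omega(2q-a_0)+\tilde G(q,a),\\
\tilde G(q,a)&=\Omega\big(\sqrt{R(a)}\big)+\Big[\Xi\big(ba_0+q,\sqrt{W(a)}\big)+\Xi\big(ba_0-q,\sqrt{W(a)}\big)+2\psi(-ba_0)\Big].
\end{align*}
This is the risk of a measure of mass $m_0=\beta_1+\beta_2+5$ with Gaussian features. Indeed, in Euclidean coordinates $\sqrt{W(a)}\,Z$ has the law of $\inn{a,W^{1/2}\mathbf Z}$ for a standard normal vector $\mathbf Z$, and likewise for $R$. Each $\Omega$ term and the bracket is convex with zero gradient at the origin, and so is minimal there. The function $G$ is coercive and strictly convex, and its gradient is Lipschitz.

\emph{Step 2: a sequence of minimizations.} Order the pairs $(i,j)$, $1\le i\le m$, $1\le j\le n$, lexicographically. The subspaces
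\[
V_{ij}=\{a:\ a_0=0,\ a_1=\dots=a_{i-1}=0,\ a_i\in X_j\}
\]
decrease in this order. Put $r_{ij}=r_i$ for odd $j$ and $r_{ij}=(1+\theta)r_i$ for even $j$. Define the point $a^{ij}$ by setting
\[
a_0=1,\qquad a_{i'}=h_n-h_1\quad(1\le i'<i),\qquad a_i=h_j-h_1,
\]
and by choosing the remaining blocks to minimize $R+r_{ij}W$. By Lemma \ref{lem:amp}(a) and (b), the point $a^{ij}$ differs from its predecessor by an element of $V_{ij}$, and it minimizes $R+r_{ij}W$ on $a^{ij}+V_{ij}$.

Comparison with $a_{i'}=0$ shows that $Q(h_1+a_{i'})=O(\varepsilon)$ for the blocks $i'>i$. Hence, for small $\varepsilon$ and uniformly in $(i,j)$, Lemma \ref{lem:amp}(c) gives
\[
W(a^{ij})=1+O(\varepsilon),\qquad R(a^{ij})\ge1,\qquad|R(a^{ij})-(1+i\Delta)|\le2\Delta .
\]
It follows that $r_{ij}\Gamma_0(R(a^{ij}))\in[\Gamma_-,(1+\theta)^3\Gamma_-]$. By \eqref{cover}, there is $q_{ij}\in[q_-,1]$ with
\[
\bar\Gamma\big(q_{ij},\sqrt{W(a^{ij})}\big)=r_{ij}\,\Gamma_0(R(a^{ij})).
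\]
At $a_0=1$, the gradient of $G$ in $(a_1,\dots,a_m)$ is $\frac12\Gamma_0(R)\nabla R+\frac12\bar\Gamma(q,\sqrt W)\nabla W$. At $(q_{ij},a^{ij})$ this is a multiple of $\nabla(R+r_{ij}W)$. Thus $a^{ij}$ minimizes $G(q_{ij},\cdot)$ on $a^{ij}+V_{ij}$. The last point satisfies $R(a^{mn})\ge M-1$.

\emph{Step 3: the path of $a$.} Apply Lemma \ref{lem:nested}, with a small $\epsilon$, to the functions $G(q_{ij},\cdot)$ and the compact set
\[
\mathcal K=\{a:\ a_0=1,\ G(1,a)\le G(1,0)\}\subset a^{11}+V_{11}.
\]
Let $D'$ be the resulting matrix. To reach $\mathcal K$ from the origin, we first hold $q=1$ and follow $\dot a=-D'\nabla_aG(1,a)$.

At $a=0$ and at $a=(2,0,\dots,0)$, both $R$ and $W$ are at most $5$ for small $\varepsilon$. So $\tilde G(1,a)\le C_0$ at these two points, where $C_0$ depends only on $\psi$ and $b$. Fix $\beta_1$ with $\beta_1(\Omega(1)-\Omega(0))>C_0$. Since $\tilde G\ge0$, the minimizer of $G(1,\cdot)$ has $a_0>1$. The flow converges to this minimizer, so it reaches $a_0=1$ in finite time, at a point of $\mathcal K$. Until then,
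\[
\beta_1\Omega(2-a_0)\le\beta_1\Omega(2)+C_0<\beta_1\Omega(3),
\]
so $a_0>-1$. We now run the phases of Lemma \ref{lem:nested}. The whole path has $|a_0|<2$ and ends with $R(a)>M-2$.

\emph{Step 4: the path of $q$.} So far $q(\tau)$ is piecewise constant. Let $\Lambda$ be large. Replace the initial jump from $0$ to $1$ by the solution of
\[
\dot q=\Lambda\big(1+\beta_2\Omega'(1)-\beta_2\Omega'(q)\big),
\]
and replace each later jump by motion at speed $\Lambda$. Each transition takes time at most $1/\Lambda$. By continuous dependence, the solution of $\dot a=-D'\nabla_aG(q(\tau),a)$ keeps the two properties stated at the end of Step 3.

Now \eqref{engine} holds with $D=\operatorname{diag}(\Lambda,D')$ and $p=\dot q/\Lambda+\partial_qG$. Since $\psi'$ is $L$-Lipschitz, $|\partial_q\tilde G|\le2L$ for $q\in[0,1]$. Therefore
\[
\beta_2\Omega'(q_-)-C_1\le p\le\beta_2\Omega'(1)+C_1,\qquad C_1=1+2\beta_1\Omega'(4)+2L .
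\]

Finally, replace every Gaussian variable or vector in the features by zero whenever its norm exceeds a large number. By symmetry, the gradient of the new risk still vanishes at the origin. As the cutoff grows, the risks and their gradients converge locally uniformly, and the gradients have a common Lipschitz constant. So the truncated convex risk is eventually coercive. If we keep the same $q(\tau)$, then $a(\tau)$ and $p(\tau)$ converge uniformly. We obtain an engine with output at least $\Omega(\sqrt{M-2})-\Omega(0)$ and force between
\[
p_0=\beta_2\Omega'(q_-)-C_1-1\qquad\text{and}\qquad\beta_2\Omega'(1)+C_1+1 .
\]
The numbers $q_-$, $\beta_1$ and $C_1$ do not depend on $M$ or $\beta_2$. We can therefore fix $\beta_2$, independently of $M$, so that $p_0>0$ and the upper bound is at most $(1+\delta)p_0$. Letting $M\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loss}(b)]
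It remains to achieve (ii) at stage $k$. By Lemma \ref{lem:rect} and \eqref{Pprop}, the function $P(\eta,0)$ is positive for small $\eta$ and tends to zero with $\eta$. So there are arbitrarily small $\eta_-$ and $\eta_+=(1+2^{-k})\eta_-$ with
\[
0<P(\eta_-,0)<P(\eta_+,0).
\]
Choose them with $\eta_+$ below $\eta_0$, below $2^{-k}$, and below all earlier steps. Choose $\delta>0$ with $(1+\delta)P(\eta_-,0)<P(\eta_+,0)$, and take $p_0,m_0$ from Proposition \ref{prop:engine}.

Put $\gamma=\ell P(\eta_-,0)/p_0$. By \eqref{Pprop}, for sufficiently small $\ell$ we have
\[
(1+\delta)P(\eta_-,0)\le P(\eta_+,\ell)\qquad\text{and}\qquad\gamma m_0\le\mu_k .
\]
Take an engine from Proposition \ref{prop:engine} with output at least $k/\gamma$, and scale it by $\gamma$. It satisfies \eqref{range} and has output $M_k\ge k$. A sufficiently large $\Theta$ gives (ii).

Lemma \ref{lem:glue} now gives the divergence, and $\eta_t\to0$ by construction. For the last assertion, let $\bar\eta_t$ be the value of $\eta_+$ in the stage containing $t$.
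\end{proof}

\subsection{Proofs for the exact threshold}\label{sec:threshold}
We now take $\phi=\phi_*$. To reach the threshold we need a driver whose force is of order $\eta$, and an engine whose output is logarithmic in its size. We begin with the engine.

\begin{lemma}\label{lem:ladder}
For all large $n$ there is an engine on $\rbb\times\rbb^n$ with force in $[1,19]$, output at least $n/2$, mass at most one and size at most $3\cdot41^n$. The origin is the only minimizer of its risk.
\end{lemma}
\begin{proof}
The variables are $q,a_1,\dots,a_n$, and we use the conventions $a_0=1$ and $a_{n+1}=0$. Let $d_j(q)=2(1-q)$ for odd $j$ and $d_j(q)=2q$ for even $j$. Define
\begin{gather*}
b_j(q,a)=\tfrac54a_{j-1}-a_j-\tfrac12a_{j+1}-\tfrac1{20}-d_j(q),\\
G^0(q,a)=10|q|+\sum_{j=1}^n|a_j|+2\sum_{j=1}^nb_j(q,a)_+ .
\end{gather*}
Put $\Lambda=41^n$. We obtain $G$ from $G^0$ by writing $|z|=z_++(-z)_+$ and replacing each $z_+$ by $\psi_*(\Lambda z)/\Lambda$. Then $|G-G^0|\le Cn/\Lambda$. Since $b_j(0,0)<0$ for every $j$, the function $G$ is the risk of a design with nonnegative labels, and it vanishes only at the origin. This design has mass $(20+4n)/\Lambda$, and its features have norm at most $3\Lambda$. Let $D'=\operatorname{diag}(40,40^2,\dots,40^n)$.

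We first describe an exact path $(\bar q,\bar a)$ for $G^0$, starting from $\bar a=0$. Phase $j$, for $1\le j\le n$, lasts for time $40^{-j}$. During it, $\bar q=1$ if $j$ is odd and $\bar q=0$ if $j$ is even, and for $1\le i\le n$ we set
\[
40^{-i}\,\dot{\bar a}_i=\begin{cases}-1,&i<j-1,\\-7/2,&i=j-1,\\1,&i=j,\\0,&i>j.\end{cases}
\]
Thus $\bar a_i$ rises from $0$ to $1$ in phase $i$. Afterwards it loses at most $\frac{3.5}{40}+\sum_{s\ge2}40^{-s}<0.1$, so it stays in $[0.9,1]$. Consequently, during phase $j$,
\begin{equation}\label{walls}
b_j(\bar q,\bar a)>0,\qquad b_{j\pm1}(\bar q,\bar a)<0,\qquad b_i(q,\bar a)\le-\tfrac1{20}\quad\text{for }|i-j|\ge2,\ q\in[0,1].
\end{equation}
Indeed, $b_j\ge1.125-1-0.05$, and $d_{j\pm1}(\bar q)=2$. For $i\le j-2$ we have $b_i\le1.25-0.9-0.45-0.05$, and for $i\ge j+2$ we have $\bar a_{i-1}=0$.

It follows from \eqref{walls} that $\dot{\bar a}\in-D'\partial_aG^0(\bar q,\bar a)$. In coordinate $j+1$, the contribution $-1$ of $2(b_j)_+$ is cancelled by the subgradient $1$ of $|\cdot|$ at zero.

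Now let $q(\tau)$ start at $0$. At the beginning of each phase, let it move at speed $\Lambda$ to $1$ if the phase is odd, or to $1/\Lambda$ if it is even, and then rest. Let $a$ solve $\dot a=-D'\nabla_aG(q,a)$ with $a(0)=0$. Adding the subgradient inequalities for the two convex functions gives
\[
\frac d{d\tau}\sum_{i=1}^n40^{-i}(a_i-\bar a_i)^2\le4\sup_{a'}\big|G(q,a')-G^0(\bar q,a')\big|\le Cn\big(\Lambda^{-1}+|q-\bar q|\big).
\]
The total time is less than one, so the right side integrates to at most $Cn^2/\Lambda$. For large $n$ we therefore have $|a_i-\bar a_i|\le0.01$ for all $i$ and at all times. In particular, the output is at least $n/2$.

Take $D=\operatorname{diag}(\Lambda,D')$, so that $p=\dot q/\Lambda+\partial_qG$. Until $q$ first reaches $1/\Lambda$, we have $a=0$ and $p\in[1,11]$. Afterwards, the smoothed term $10|q|$ contributes exactly $10$ to $p$. By \eqref{walls}, only $b_{j-1}$, $b_j$ and $b_{j+1}$ can be positive in phase $j$. Each contributes at most $4$ in absolute value, with a sign determined by its parity, so together they contribute a number in $[-8,8]$. Since $|\dot q|\le\Lambda$, we obtain $p\in[1,19]$.
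\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:step}(b)]
Let $v$ be the first coordinate of $u$, and put $r_k=8^{-k}$. We use the scheme of Section \ref{sec:steer} with $u^*=0$, with $\ell=r_k$ at stage $k$, and with
\[
F_0=\tfrac14\big[\psi_*(2+v)+\psi_*(2-v)\big],\qquad J_k=\tfrac{\mu_k}2\big[\psi_*(v-q-r_k)+\psi_*(-v-q-r_k)\big].
\]
Then (i) holds. On $|v|\le1$ the function $F_0$ is constant, while each of its two examples has a derivative of absolute value one. All engines will be scaled copies of those in Lemma \ref{lem:ladder}.

We first estimate the force of the driver $F=F_{k-1}+J_k$ at $q=r_k$. The minimizers of $F(\cdot,r_k)$ are the points with $|v|\le2r_k$ and all other coordinates zero. Take a neighborhood $U$ of this set on which $|v|<3r_k$ and the $q$-variables of all earlier engines are less than $1/2$ in absolute value. The terms $J_i$ with $i<k$ vanish on $U$, since $3r_k<r_i/2$. Hence
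\[
v\,\partial_vF=-|v|\,\partial_qF\le-3r_k\,\partial_qF\quad\text{on }U,\qquad-\partial_qF\ge0\quad\text{everywhere}.
\]
Write $\pi=\pi_{\eta,r_k}$, and let $x_t^{(0)}$ be the first coordinate of the sampled feature. Stationarity of $\ebb v_t^2$ gives
\begin{equation}\label{virial}
2\int v\,\partial_vF\,d\pi=\eta\,\ebb\big(g_tx_t^{(0)}\big)^2\ge\frac\eta2\,\pi(U).
\end{equation}
Together with \eqref{tail}, this shows that $6r_kP(\eta,r_k)\ge\eta/2-O(\eta^3)$. Therefore
\begin{equation}\label{gas}
\ell P(\eta,\ell)\ge\eta/13\qquad\text{for all sufficiently small }\eta .
\end{equation}
The constant $1/13$ does not depend on the stage, although the mass $\mu_k$ may be very small.

Choose numbers $0<\lambda_k<\lambda$ tending to $\lambda$. There are arbitrarily large $T$ with $\bar\eta_T\log T\ge\lambda_k$. For such $T$, and an absolute constant $c_1>0$ fixed below, put
\[
\eta_+=\bar\eta_T,\quad\eta_-=\eta_+^3,\quad\gamma=\frac{\eta_+}{250},\quad n=\lfloor c_1\log T\rfloor,\quad B=42^n,\quad\Theta=B^{2c_0+3}.
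\]
Let $G_k$ be the engine of Lemma \ref{lem:ladder}, scaled by $\gamma$. The driver, its dimension $d$, and the numbers $R_k$ and $\mu_k$ do not depend on $T$. So the following statements hold when $T$ is large.
\begin{itemize}
\item The force lies in $[\gamma,19\gamma]$, so \eqref{range} follows from \eqref{Pprop} and \eqref{gas}.
\item The mass is at most $\gamma\le\mu_k$, and the output is $M_k\ge\gamma n/2\ge c_1\lambda_k/1000$.
\item Since $1/\eta_+\le(\log T)/\lambda_k$, the number $B$ exceeds both $1/\eta_-$ and the size of the engine. Also $\Theta\ge2^{d+n}B^2$.
\item The right side of \eqref{trackerr} is $CB^{-3/2}\le2^{-k}M_k$.
\end{itemize}
Thus (ii) holds.

The number of new steps is $N\le2\cdot42^{(4c_0+7)n}$. Fix $c_1$ so small that this is at most $2\sqrt T$. For large $T$ we then have $T_k\le T$, and every new step satisfies $\eta_t\le\bar\eta_T\le\bar\eta_t$. Lemma \ref{lem:glue} proves the theorem with $c=c_1/2000$.
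\end{proof}

\appendix
\section{Some Additional Proofs}

\begin{proof}[Proof of Theorem \ref{thm:loss}(a)]
Let $c(y)\in[0,L]$ be the second derivative of $\phi(y,\cdot)$. Put
\[
X_t=c(y_t)K_{x_t}\otimes K_{x_t},\qquad\Sigma=\ebb X_t,\qquad\xi_t=\phi'(y_t,f_H(x_t))K_{x_t}.
\]
Then $\ebb\xi_t=0$ and $\operatorname{tr}\Sigma\le L\kappa^2$, and
\[
f_{t+1}-f_H=(I-\eta_tX_t)(f_t-f_H)-\eta_t\xi_t,\qquad\hat A_t=\tfrac12\inn{\Sigma(f_t-f_H),f_t-f_H}.
\]
The number $M=\sup_{x,y}\phi(y,f_H(x))$ is finite, by \eqref{smooth} and the boundedness of $f_H$. A nonnegative quadratic satisfies $\phi'^2\le2c(y)\phi$, so $\ebb[\xi_t\otimes\xi_t]\preceq2M\Sigma$. Also $\ebb X_t^2\preceq L\kappa^2\Sigma$.

Fix $0<\varepsilon\le1/(L\kappa^2)$ and $t_0$ such that $\eta_t\le\varepsilon$ for $t\ge t_0$. For these $t$ we have $\ebb(I-\eta_tX_t)^2\preceq I-\eta_t\Sigma$. Write $f_t-f_H=b_t+v_t$, where $v_{t_0}=0$ and $b_{t+1}=(I-\eta_tX_t)b_t$. Then $\ebb v_t=0$, so
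\[
\ebb[v_{t+1}\otimes v_{t+1}]=\ebb\big[(I-\eta_tX_t)\,\ebb[v_t\otimes v_t]\,(I-\eta_tX_t)\big]+\eta_t^2\ebb[\xi_t\otimes\xi_t].
\]
By induction, $\ebb[v_t\otimes v_t]\preceq2M\varepsilon I$.

For $B_t=\ebb\inn{\Sigma b_t,b_t}$ we have
\[
\ebb\|b_{t+1}\|^2\le\ebb\|b_t\|^2-\eta_tB_t,\qquad B_{t+1}\le B_t+L^2\kappa^4\eta_t^2B_t .
\]
The first inequality gives $\sum_t\eta_tB_t<\infty$. The second then shows that $B_t$ converges, and the limit is zero because $\sum_t\eta_t=\infty$. Since $A_t\le B_t+2M\varepsilon\operatorname{tr}\Sigma$ and $\varepsilon$ is arbitrarily small, $A_t\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:step}(a)]
We use two estimates from \cite{LSG} (Lemma 10 and the proof of Theorem 1 in the arXiv version). Under Assumption \ref{ass}, for every admissible pair there is $C$ such that
\begin{equation}\label{known}
\ebb\,\phi'(y_t,f_t(x_t))^2\le C(1+A_t),\qquad A_{t+1}\le A_t+C\eta_t^{1+\alpha}(1+A_t).
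\end{equation}
Fix a large $T$, and put
\[
\tau_k=\sum_{t=k}^T\eta_t,\qquad S_k=\frac1{\tau_k}\sum_{t=k}^T\eta_tA_t,\qquad A^*=1+\max_{t\le T}A_t,\qquad\epsilon_T=\sum_{t=1}^T\frac{\eta_t^2}{1+\tau_t}.
\]

We first check that $\epsilon_T\to0$. The terms with $\tau_t\ge\tau_1/2$ contribute at most $2\sum_{t\le T}\eta_t^2/\tau_1$, which tends to zero by \eqref{classical}. The other terms have $t\ge\tau_1/(2\bar\eta_1)$, so $\eta_t=o(1/\log\tau_1)$ uniformly over them. Their contribution also tends to zero, because $\sum_{t\le T}\eta_t/(1+\tau_t)\le\log(1+\tau_1)$.

If $f$ is a square integrable function of $z_1,\dots,z_{t-1}$ with values in $H_K$, then convexity and \eqref{known} give
\[
2\eta_t\ebb[\ecal(f_t)-\ecal(f)]\le\ebb\|f_t-f\|^2-\ebb\|f_{t+1}-f\|^2+CA^*\eta_t^2\qquad(t\le T).
\]
Summing with $f=f_H$ and with $f=f_k$, respectively, yields
\[
S_1\le\frac{CA^*}{\tau_1}\Big(1+\sum_{t=1}^T\eta_t^2\Big),\qquad S_k-A_k\le\frac{CA^*}{\tau_k}\sum_{t=k}^T\eta_t^2 .
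\]
Therefore, for $k<T$,
\[
S_{k+1}-S_k=\frac{\eta_k}{\tau_{k+1}}(S_k-A_k)\le CA^*\Big(\frac1{\tau_{k+1}}-\frac1{\tau_k}\Big)\sum_{t=k}^T\eta_t^2 .
\]
Let $n$ be the largest index with $\tau_n\ge1$. Then $\tau_n\le1+\bar\eta_1$, and $n\to\infty$ as $T\to\infty$. Moreover, $1+\tau_t\le(2+\bar\eta_1)\tau_{\min\{t+1,n\}}$ for all $t\le T$. Summing over $k<n$, we obtain
\[
S_n\le CA^*\Big(\frac1{\tau_1}+\sum_{t=1}^T\frac{\eta_t^2}{\tau_{\min\{t+1,n\}}}\Big)\le CA^*\big(\tau_1^{-1}+\epsilon_T\big).
\]
Some $k\in[n,T]$ has $A_k\le S_n$. Applying the second estimate in \eqref{known} from $k$ to $T$ gives
\[
A_{T+1}\le C\big(\tau_1^{-1}+\epsilon_T+\bar\eta_n^\alpha\big)\Big(1+\max_{t\le T}A_t\Big).
\]
The first factor tends to zero. It follows that $\{A_t\}$ is bounded, and then that $A_t\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:nested}]
Let $\Pi_j$ be the orthogonal projection onto $V_j$. We choose $m_j>0$ and $\tau_j$ by downward induction. The claim at level $j$ is that phases $j,\dots,l$, run with the matrix $D_j=\sum_{i\ge j}m_i\Pi_i$, carry $a^{j-1}$ into the open $\epsilon$-ball about $a^l$. For $j=1$ we require this of every point of $\mathcal K$. The claim is trivial at level $l+1$.

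Suppose that it holds at level $j+1$. By continuous dependence, the same conclusion holds with the matrix $D_j=D_{j+1}+m_j\Pi_j$ for a small $m_j>0$, and for all starting points near $a^j$. The matrix $D_j$ is positive definite on $V_j$ and vanishes on $V_j^\perp$. So phase $j$ is a gradient flow of $G^j$ on $a^j+V_j$, and it converges to the unique minimizer $a^j$, uniformly on compact sets. A large $\tau_j$ gives the claim at level $j$.

With the matrix $D_1$, all paths from $\mathcal K$ stay in $a^1+V_1$. We obtain $D'$ by adding a small positive multiple of the identity and using continuous dependence once more.
\end{proof}

\end{document}
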